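\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Claim}[Theorem]{Claim}
\newtheorem{Result}[Theorem]{Result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\sw}{\mathsf{SW}}
\newcommand{\val}{\mathsf{Val}}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{\bf Pre-Selecting Ad Slots under Spatial Interactions:\\ Hardness Factor 3 and a Matching Quasi-Polynomial Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Nearest-Neighbor model of Aggarwal, Wang and Zhao, ad slots are points of a metric space, and the value of an ad is scaled by its distance to the closest other ad. When valuations factorize and advertiser values are drawn independently from known distributions, they choose the displayed slots before any bid arrives and obtain a $504$-approximation to the expected optimal welfare.

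We show that the right constant for this approach is $3$. Pre-selecting slots within any factor below $3$ is NP-hard, even for i.i.d.\ advertisers with three possible values. Conversely, for every fixed $\eps>0$, we give a randomized $(3+\eps)$-approximation that leads to a truthful auction. It runs in quasi-polynomial time for arbitrary explicitly given distributions, and in polynomial time when the total number of possible values is bounded, which includes the hard instances.

The main ingredient is an LP rounding whose decisions are local enough to keep the number of advertisers of each type concentrated. For known valuations, it gives a polynomial-time $(2+\eps)$-approximation with any fixed number of advertiser types.
\end{abstract}

\section{Introduction}

An ad auction has to finish while a page loads, but the layout of the page can be designed long in advance. This difference matters when nearby ads compete for attention. Choosing which slots to display is then a hard packing problem, whereas selling a fixed set of slots is an ordinary position auction \cite{AGM06,EOS07,Var07}. A platform would like to solve the packing problem offline, from bid statistics alone. \emph{How much welfare must an efficient platform give up if it chooses the slots before it sees the bids?}

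Aggarwal, Wang and Zhao \cite{AWZ26} introduced a metric model of such interactions and proposed this two-phase design. For independent advertiser values, their Theorem~3.4 bounds the loss by a factor of $504=18\cdot 28$. The factor $18$ comes from their algorithm for known values. The factor $28$ comes from replacing random values by their expected order statistics, using an inequality of Ibrahimpur and Swamy \cite{IS20}. The only earlier lower bound we know of is the factor $2$ for known values, proved in \cite{BGMS16} under the planted clique assumption.

In this paper, we raise the lower bound to $3$ and match it in quasi-polynomial time. The two sources of loss turn out to add. The optimum can collect two units from a large group of ordinary advertisers, by solving a hard packing problem, and one more unit from a rare high bidder. An efficient algorithm that commits in advance collects one unit in total, and we show that no instance is worse.

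\subsection{The Model}

\paragraph{Nearest-Neighbor model.} There are $m\ge2$ slots with a metric $d$ of diameter $1$, and $n\ge m$ advertisers. Advertiser $i$ has value $v_{i,j}\ge0$ for slot $j$. For $j\in S\subseteq[m]$, let $\delta(j,S)=\min_{j'\in S\setminus\{j\}}d(j,j')$, with $\delta(j,\{j\})=1$. A matching $M$ that occupies the slots $S(M)$ has welfare
\[
\sw(M)=\sum_{(i,j)\in M}v_{i,j}\cdot\delta(j,S(M)).
\]
Two advertisers have the same \emph{type} if their values agree on every slot.

\paragraph{Factorized values.} Outside Section~\ref{sec:types}, we have $v_{i,j}=w_iu_j$, where $u_j\ge0$ is public and $w_i\ge0$ is private. Write $W=(w_1,\dots,w_n)$, and let $w^\downarrow_k$ be its $k$-th largest entry, or $0$ if $k>n$. Let $z_1(S)\ge z_2(S)\ge\cdots$ be the numbers $u_j\delta(j,S)$ for $j\in S$, padded with zeros. The best welfare with displayed set $S$, and the best welfare overall, are
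\[
g_S(W)=\sum_{k=1}^m w^\downarrow_k\,z_k(S)\qquad\text{and}\qquad h(W)=\max_{S\subseteq[m]}g_S(W).
\]

\paragraph{Pre-selection.} The values $w_i$ are independent. Their distributions are given as finite lists of rational values and probabilities, and $s$ denotes the size of the union of the supports. A \emph{pre-selection algorithm} reads $d$, $u$ and the distributions, and outputs a possibly random set $S$. As in Algorithm~3 of \cite{AWZ26}, all slots of $S$ are then filled, in sorted order. The algorithm is an \emph{$\alpha$-approximation} if $\E[g_S(W)]\ge\E[h(W)]/\alpha$ on every instance.

Running times omit a polynomial in the input length. The notation $O_\eps(\cdot)$ hides a constant that depends only on $\eps$, and $x^+=\max\{x,0\}$.

\subsection{Our Results}

\paragraph{A lower bound of 3.} We first limit how far the factor $504$ can be reduced.

\begin{Result}[Informal Theorem~\ref{thm:hard}]
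It is NP-hard to pre-select slots within any constant factor below $3$, even for i.i.d.\ advertisers with $s=3$ and slot weights in $\{0,1\}$.
\end{Result}

We place an independent set instance inside a very small cluster of slots. Showing a single ad in the cluster serves a rare high bidder, and showing many ads serves the ordinary bidders. No layout does both well.

\paragraph{A matching algorithm.} The lower bound cannot be raised.

\begin{Result}[Informal Theorem~\ref{thm:main}]
For every fixed $\eps>0$, there is a randomized pre-selection algorithm with ratio $3+\eps$ and running time $m^{O_\eps(\min\{s,\log m\})}$. The resulting auction is truthful.
\end{Result}

Thus, assuming $\mathrm{NP}\ne\mathrm{RP}$, the threshold for randomized polynomial time is exactly $3$ for every fixed $s\ge3$. For unrestricted $s$, the threshold for randomized quasi-polynomial time is exactly $3$, unless NP itself has such algorithms.

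We do not obtain $3+\eps$ in polynomial time for unrestricted $s$. In that setting our analysis, combined with the algorithm of \cite{AWZ26}, gives $20+\eps$. The constants hidden in $O_\eps(\cdot)$ are very large, so our algorithm serves to locate the threshold and is not meant for deployment.

\paragraph{Known values.} The algorithm rests on a result that does not need factorization.

\begin{Result}[Informal Theorem~\ref{thm:types}]
For known valuations with $L$ advertiser types, the allocation problem has a randomized $(2+\eps)$-approximation with running time $(Lm)^{O_\eps(L)}$.
\end{Result}

The factor $2$ comes from halving distances, and the task is to lose almost nothing else. A sequential rounding can preserve the LP marginals, but its choices may be so correlated that it often uses too many advertisers of one type. We remove a small fraction of the distance scales and show that every chain of dependencies then has a shortcut of bounded length. This yields concentration once a few influential LP variables are discarded.

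The algorithm also keeps the largest few contributions at full value. This matches the probabilistic side of the problem, where only the first few order statistics fluctuate significantly, and it is the reason the two losses add.

\subsection{Related Work}

\paragraph{Spatial externalities.} The closest work is \cite{AWZ26}. Besides the results above, it gives an $O(\log m)$-approximate pre-selection for adversarial factorized values, and a PTAS for identical advertisers in the plane. It also surveys earlier, non-spatial models of ad externalities.

\paragraph{Diversity maximization.} With unit values, the objective is known as remote-pseudoforest or sum-min diversity \cite{CH01,BGMS16,MN23}. Bhaskara, Ghadiri, Mirrokni and Svensson \cite{BGMS16} gave the first constant approximation, using an LP over half-radius balls. We use this LP in the form extended to advertisers in \cite{AWZ26}. Encoding independent sets by two distances is standard for dispersion problems \cite{RRT94}.

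\paragraph{Norms of random vectors.} Ibrahimpur and Swamy \cite{IS20} compare the expected norm of a vector with independent entries to the norm of its expected order statistics; see also \cite{Ibr22}. We follow them in working with top-$k$ sums and level sets. A better constant in their inequality could not by itself take the analysis of \cite{AWZ26} below $18$. Our rare high bidder plays the same role as in the classical tight example for the prophet inequality.

\paragraph{Rounding techniques.} Our rounding combines several known ideas: enumerating the heaviest items \cite{Sah75}, shifting \cite{HM85}, calibrating acceptance probabilities to meet prescribed marginals \cite{Ala14}, and analyzing a greedy process by local exploration \cite{NO08}. The covariance bound uses a hybrid argument for decision trees in the style of \cite{OSSS05}.

\section{Hardness of Slot Pre-Selection}\label{sec:hard}

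This section proves the lower bound.

\begin{Theorem}\label{thm:hard}
Fix $\eta\in(0,1)$, and consider instances with i.i.d.\ values, $s=3$ and $u_j\in\{0,1\}$.
\begin{enumerate}
\item A polynomial-time $(3-\eta)$-approximate pre-selection algorithm implies $\mathrm{P}=\mathrm{NP}$ if it is deterministic, and $\mathrm{RP}=\mathrm{NP}$ if it is randomized. A quasi-polynomial-time one implies that NP has randomized quasi-polynomial-time algorithms.
\item No pre-selection algorithm, whatever its running time, is a $(2-\eta)$-approximation.
\end{enumerate}
\end{Theorem}

We use the following consequence of the PCP theorem \cite{FGLSS96,ALMSS98}. For every constant $\eps>0$, given a graph $G=(V,E)$ and an integer $k\le|V|$, it is NP-hard to distinguish whether $G$ has an independent set of size $k$, or all its independent sets have size at most $\eps k$. Fix a rational $0<\eps\le\eta/16$. By taking disjoint copies of $G$, we may assume $k\ge\eps^{-2}$.

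\paragraph{The instance.} Each vertex is a slot of weight $1$. Two vertices are at distance $\eps$ if they are adjacent, and $2\eps$ otherwise. One further slot has weight $0$ and is at distance $1$ from every vertex. This is a metric of diameter $1$. Each of $n=m=|V|+1$ advertisers is independently
\begin{itemize}
\item \emph{high}, with value $1/\eps$, with probability $\eps/n$;
\item \emph{ordinary}, with value $b=1/(\eps k)\le\eps$, with probability $k/n$;
\item of value $0$ otherwise.
\end{itemize}
The high advertisers have expected total value $1$. The number $N$ of ordinary advertisers has mean $k$ and variance at most $k$. For a set $S$ of slots, let $\iota(S)$ be the number of isolated vertices of $G[S\cap V]$.

\begin{Claim}\label{clm:fixed}
Every fixed $S$ satisfies $\E[g_S(W)]\le1+2\eps+\min\{1,\iota(S)/k\}$.
\end{Claim}

\begin{proof}
If $|S\cap V|\le1$, then $\E[g_S(W)]\le\E[w_1^\downarrow]\le1+b$. Otherwise, the isolated vertices have discount $2\eps$ and the other vertices of $S$ have discount $\eps$. The high advertisers then contribute at most $2\eps$ in expectation. The ordinary ones contribute at most $b\eps\,(N+\min\{N,\iota(S)\})$, and $b\eps=1/k$.
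\end{proof}

\begin{Claim}\label{clm:adaptive}
Let $c\in\{1,2\}$. If some $k$ vertices are pairwise at distance at least $c\eps$, then $\E[h(W)]\ge1+c-4\eps$.
\end{Claim}

\begin{proof}
Some advertiser is high with probability $p=1-(1-\eps/n)^n\in[\eps-\eps^2/2,\ \eps]$. In that event, displaying one vertex gives welfare $1/\eps$. Otherwise, displaying the $k$ vertices gives at least $c\min\{N,k\}/k$. Since $\E[(k-N)^+]=\frac12\E|N-k|\le\sqrt k/2\le\eps k/2$,
\[
\E[h(W)]\ge\frac p\eps+c\Big(1-\frac\eps2-p\Big)\ge1+c-4\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Run a $(3-\eta)$-approximation on the instance, and accept if its output has $\iota(S)>\eps k$. Isolated vertices form an independent set, so we never accept when all independent sets have size at most $\eps k$.

If $G$ has an independent set of size $k$, Claim~\ref{clm:adaptive} with $c=2$ and Claim~\ref{clm:fixed} give
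\[
1+4\eps\le\frac{3-4\eps}{3-\eta}\le\E[g_S(W)]\le1+3\eps+\pr[\iota(S)>\eps k].
\]
So we accept with probability at least $\eps$, and with certainty if the algorithm is deterministic. A constant number of repetitions proves the first statement.

For the second, let $G$ be a complete graph on $k$ vertices. Then $\iota(S)\le1$, so every $S$ earns at most $1+3\eps$. Claim~\ref{clm:adaptive} with $c=1$ gives $\E[h(W)]\ge2-4\eps>(2-\eta)(1+3\eps)$.
\end{proof}

\section{$(2+\eps)$-Approximation for Few Advertiser Types}\label{sec:types}

In this section the valuations are known and need not factorize. We prove the following.

\begin{Theorem}\label{thm:types}
Fix $\eps>0$ and an integer $K\ge0$. For Nearest-Neighbor instances with $L$ advertiser types, a randomized algorithm with running time $(Lm)^{O(K)+O_\eps(L)}$ returns a matching $M$ such that
\[
\E[\sw(M)]\ge\frac{1-\eps}{2}\Big(\sw(M^*)+\sum_{(i,j)\in P}v_{i,j}\,\delta(j,S(M^*))\Big)
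\]
for every matching $M^*$ and every $P\subseteq M^*$ with $|P|\le K$.
\end{Theorem}

It suffices to prove the bound with $1-10\eps$ in place of $1-\eps$, assuming that $1/\eps\ge20$ is an integer.

\subsection{Reduction to a Rounding Lemma}

\paragraph{Disks.} A \emph{disk} $a$ consists of a center $c_a\in[m]$, a type $\ell_a\in[L]$, and a radius $r_a\in\{d(c_a,j):j\ne c_a\}\cup\{1\}$. Its weight is $\val(a)=v_{\ell_a,c_a}r_a$, where $v_{\ell,j}$ is the value of type $\ell$ for slot $j$. There are at most $Lm^2$ disks. For a function $\phi$ on disks, a set $A$ and a vector $x$, we write $\phi(A)=\sum_{a\in A}\phi(a)$ and $\phi(x)=\sum_a\phi(a)x_a$.

Two disks are \emph{separated} if $d(c_a,c_b)\ge\max\{r_a,r_b\}$. By the triangle inequality, the indicator vector of any pairwise separated set satisfies
\begin{equation}\label{eq:pack}
\sum_{a:\ d(c_a,j)<r_a/2}x_a\le1\qquad\text{for all }j\in[m].
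\end{equation}

\paragraph{Levels and bands.} The \emph{level} of $a$ is the integer $e\ge0$ for which $\rho_a:=(1+\eps)^{-e}$ satisfies $\rho_a\le r_a<(1+\eps)\rho_a$. Let $\Lambda$ be the least integer with $(1+\eps)^{-\Lambda}\le\eps^4/2$. Partition the levels into $1/\eps$ classes according to $\lfloor e/\Lambda\rfloor\bmod(1/\eps)$.

A vector $x$ is \emph{banded} if it vanishes on one of these classes. The maximal runs of consecutive levels outside that class are its \emph{bands}. A band has at most $\Lambda/\eps$ levels, and
\begin{equation}\label{eq:gap}
\rho_b\le\frac{\eps^4}{2}\,\rho_a\qquad\text{whenever $b$ lies in a later band than $a$.}
\end{equation}

\begin{Lemma}\label{lma:round}
There is a constant $C=C(\eps)$ with the following property. Given a banded $x\ge0$ satisfying \eqref{eq:pack} and $J$ nonnegative functions on disks, a randomized polynomial-time algorithm outputs a subset $A$ of the support of $x$ such that
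\begin{enumerate}
\item[(i)] $d(c_a,c_b)\ge(\frac12-\eps)\max\{r_a,r_b\}$ for all distinct $a,b\in A$.
\end{enumerate}
The algorithm begins with a calibration phase that succeeds with probability at least $1-\eps$. Conditioned on any successful calibration,
\begin{enumerate}
\item[(ii)] the marginals $\mu_a=\pr[a\in A]$ satisfy $\mu_a\le(1-\eps)x_a$ and $\sum_a\big((1-4\eps)x_a-\mu_a\big)^+\le CJ$;
\item[(iii)] each given function $\phi$ satisfies $\Var[\phi(A)]\le\eps^4\phi(x)^2$.
\end{enumerate}
\end{Lemma}

We prove the lemma in Section~\ref{sec:round}, after deriving the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:types}]
Let $n_\ell$ be the number of advertisers of type $\ell$, and let $D=\max\{K,\lceil2CL/\eps\rceil\}$. Enumerate all pairwise separated sets $F$ of at most $D$ disks that have at most $n_\ell$ disks of each type $\ell$. For each $F$, do the following.
\begin{enumerate}
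\item Keep the disks that are separated from every disk of $F$ and have weight at most $\val(F)/D$. Let $n'_\ell$ be $n_\ell$ minus the number of type-$\ell$ disks in $F$.
\item Over the kept disks, maximize $\val(x)$ subject to $x\ge0$, \eqref{eq:pack}, and $\sum_{a:\ell_a=\ell}x_a\le n'_\ell$ for all $\ell$.
\item Make $x$ banded by zeroing the class of levels that contributes least to $\val(x)$.
\item Apply Lemma~\ref{lma:round} to the $2L$ functions $\kappa_\ell(a)=\one[\ell_a=\ell]$ and $\val_\ell(a)=\kappa_\ell(a)\val(a)$, obtaining $A$.
\item Say that type $\ell$ \emph{overflows} if $\kappa_\ell(A)>n'_\ell$. Remove all disks of overflowing types from $A$ to obtain $A'$.
\item Match the center of each disk of $F\cup A'$ to a distinct advertiser of its type.
\end{enumerate}
Return the best matching found. There are at most $(Lm^2+1)^D$ sets $F$, which gives the running time.

\medskip\noindent\textbf{Feasibility.} By Step~1 and (i), the centers in $F\cup A'$ are distinct. By Step~5, there are enough advertisers. The center of $a\in F$ has discount at least $r_a$, and the center of $a\in A'$ has discount at least $(\frac12-\eps)r_a$. Hence the welfare is at least
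\begin{equation}\label{eq:welfare}
\val(F)+(\tfrac12-\eps)\val(A').
\end{equation}

\noindent\textbf{The LP value.} Represent each $(i,j)\in M^*$ by the disk with center $j$, radius $\delta(j,S(M^*))$ and the type of $i$. These disks form a pairwise separated set $O$ with $\val(O)=\sw(M^*)$. Consider the iteration in which $F$ consists of the $\min\{D,|O|\}$ heaviest disks of $O$. The indicator of $O\setminus F$ is feasible in Step~2. After Step~3 we therefore have $\val(x)\ge(1-\eps)\val(O\setminus F)$.

\medskip\noindent\textbf{The rounding loss.} Condition on a successful calibration. By (ii) and Step~1,
\[
\E[\val(A)]\ge(1-4\eps)\val(x)-2CL\cdot\frac{\val(F)}{D}\ge(1-4\eps)\val(x)-\eps\val(F).
\]
A type with $\kappa_\ell(x)=0$ never overflows. For any other type, $\E[\kappa_\ell(A)]\le(1-\eps)\kappa_\ell(x)$ and $\kappa_\ell(x)\le n'_\ell$. By (iii) and Chebyshev's inequality, it overflows with probability at most $\eps^2$. By the Cauchy--Schwarz inequality, its expected loss in Step~5 is at most
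\[
\eps\sqrt{\E[\val_\ell(A)^2]}\le\eps\sqrt{1+\eps^4}\cdot\val_\ell(x)\le2\eps\val_\ell(x).
\]
Summing over the types and allowing for a failed calibration, we get
\[
\E[\val(A')]\ge(1-8\eps)\val(O\setminus F)-\eps\val(F).
\]
So the expectation of \eqref{eq:welfare} is at least $\frac{1-10\eps}{2}\big(\val(O)+\val(F)\big)$. Since $D\ge K$, the contribution of $P$ is at most $\val(F)$, and the theorem follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lma:round} via Local Exploration}\label{sec:round}

\paragraph{Copies and stages.} Let $Q=\eps^{-2}$. Replace each disk in the support of $x$ by $Q$ numbered copies, each carrying a $1/Q$ fraction of its mass. From now on $a,b$ denote copies and $x_a$ denotes the mass of a copy. Constraint \eqref{eq:pack} still holds, and $x_a\le1/Q$.

The \emph{stage} of a copy is the pair (level, copy number), and stages are ordered lexicographically. A band has at most $H=Q\Lambda/\eps$ stages. We use two relations between copies.
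\begin{itemize}
\item We write $a\to b$ if $a\ne b$, the stage of $a$ is not later than that of $b$, and $d(c_a,c_b)<(1-\eps)\rho_a/2$.
\item We say that $a$ \emph{covers} $b$ if $d(c_a,c_b)<r_a/2$.
\end{itemize}
If $a\to b$, then $a$ covers $b$. By \eqref{eq:pack}, the copies covering $b$ have total mass at most $1$, and those in any one stage have total mass at most $1/Q$.

\paragraph{Discarding influential copies.} Let $y=x/\eps$, let $Y$ be the diagonal matrix with entries $y_a$, and let $B_{ab}=\one[a\text{ covers }b]$. For each given function $\phi$, define
\[
\pi=\sum_{t=0}^{H+1}(BY)^t\qquad\text{and}\qquad I_\phi(a)=\sum_b\pi_{ab}\,\phi(b).
\]
Constraint \eqref{eq:pack} gives $y^{\mathsf T}BY\le\eps^{-1}y^{\mathsf T}$ entrywise. With $C_0=(H+2)\eps^{-H-2}$, it follows that
\begin{equation}\label{eq:total}
\sum_ay_aI_\phi(a)\le C_0\,\phi(x).
\end{equation}
Let $\theta=\eps^4/(2C_0)$. Call $a$ \emph{heavy} if $I_\phi(a)>\theta\,\phi(x)$ for one of the given functions $\phi$. A function with $\phi(x)=0$ makes no copy heavy. By \eqref{eq:total}, the heavy copies have total mass at most $CJ$, where $C:=C_0/\theta$.

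\paragraph{The random process.} Each copy $b$ is independently \emph{active} with a probability $q_b$ specified below. Process the stages in order. Call $b$ \emph{free} if no accepted copy $a$ from an earlier stage has $a\to b$. \emph{Accept} $b$ if it is active and free, and no active copy $a$ in its own stage has $a\to b$. The output $A$ is the set of disks with an accepted copy.

Suppose distinct copies $a$ and $b$ are accepted, and the stage of $a$ is not later than that of $b$. Then
\[
d(c_a,c_b)\ge\frac{(1-\eps)\rho_a}{2}\ge\frac{1-\eps}{2(1+\eps)}\max\{r_a,r_b\}\ge(\tfrac12-\eps)\max\{r_a,r_b\}.
\]
This proves (i), and shows that at most one copy of each disk is accepted.

\paragraph{Calibration.} We fix the numbers $q_b$ stage by stage. The probability $f_b$ that $b$ is free depends only on earlier stages. Estimate it by a value $\tilde f_b$, using fresh simulations of those stages, and set
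\[
q_b=0\ \text{ if $b$ is heavy},\qquad q_b=\frac{(1-2\eps)x_b}{\max\{\tilde f_b,\eps\}}\ \text{ otherwise}.
\]
In all cases $q_b\le y_b\le\eps$. The calibration \emph{succeeds} if $|\tilde f_b-f_b|\le\eps^2$ for all $b$. By Hoeffding's inequality and a union bound, polynomially many simulations make this happen with probability at least $1-\eps$. Fix a successful calibration. The output comes from one further run with fresh randomness.

\paragraph{The marginals.} We show by induction over the stages that $b$ is accepted with probability at most $(1-\eps)x_b$. The induction hypothesis and a union bound give $f_b\ge\eps$. Thus $\max\{\tilde f_b,\eps\}$ lies in $[(1-\eps)f_b,(1+\eps)f_b]$, and
\[
\pr[b\text{ is accepted}]\le q_bf_b\le\frac{1-2\eps}{1-\eps}\,x_b\le(1-\eps)x_b.
\]
For the other direction, some copy $a\to b$ in the stage of $b$ is active with probability at most $1/(\eps Q)=\eps$. This event, the activation of $b$, and the event that $b$ is free are independent. So a copy $b$ that is not heavy is accepted with probability at least
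\[
(1-\eps)q_bf_b\ge\frac{(1-\eps)(1-2\eps)}{1+\eps}\,x_b\ge(1-4\eps)x_b.
\]
Summing over the copies of each disk proves (ii).

\paragraph{The variance.} Whether $b$ is accepted can be decided by the following \emph{exploration of $b$}. Read the activation bit of $b$. If $b$ is active, read the bits of all $a\to b$, and recursively explore those $a$ that lie in an earlier stage. The recursion may be deep, but the gaps between bands give the following bound.

\begin{Claim}\label{clm:read}
The exploration of $b$ reads the bit of $a$ with probability at most $\pi_{ab}$.
\end{Claim}

\begin{proof}
We have $\pi_{bb}\ge1$, so let $a\ne b$. If the bit of $a$ is read, there is a chain
\[
a=a_0\to a_1\to\dots\to a_t=b
\]
in which $a_1,\dots,a_t$ are active and have strictly increasing stages. Let $a_i$ be its last member in the band of $a$. Then $i\le H$.

Suppose $i<t$. Each level contains at most $Q$ of the copies $a_{i+1},\dots,a_t$. The triangle inequality and \eqref{eq:gap} give
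\[
d(c_{a_{i+1}},c_b)\le\frac{Q\rho_{a_{i+1}}}{2}\sum_{e\ge0}(1+\eps)^{-e}\le\frac{\rho_{a_{i+1}}}{\eps^3}\le\frac{\eps\rho_{a_i}}{2}.
\]
Since $a_i\to a_{i+1}$, we get $d(c_{a_i},c_b)<\rho_{a_i}/2$. Thus $a_i$ covers $b$, and we may skip from $a_i$ directly to $b$.

Whether $i<t$ or $i=t$, we obtain a sequence from $a$ to $b$ with between $1$ and $H+1$ steps, in which each copy covers the next, and the copies after $a$ are distinct and active. The expected number of such sequences with $t'$ steps is at most $((BY)^{t'})_{ab}$. Summing over $t'$ proves the claim.
\end{proof}

The next claim is a general fact about decision trees. Its proof is in Appendix~\ref{app:omitted}.

\begin{Claim}\label{clm:cov}
Let $X,X'\in\{0,1\}$ be computed by two decision trees from the same independent bits, where bit $a$ has mean $q_a$. If the trees read bit $a$ with probabilities $p_a$ and $p'_a$, then $\Cov[X,X']\le2\sum_aq_ap_ap'_a$.
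\end{Claim}

Apply the two claims to the acceptance indicators of every pair $b,b'$, including $b=b'$. Heavy copies have $q_a=0$, so \eqref{eq:total} yields
\[
\Var[\phi(A)]\le2\sum_aq_aI_\phi(a)^2\le2\theta\,\phi(x)\sum_ay_aI_\phi(a)\le2\theta C_0\,\phi(x)^2=\eps^4\phi(x)^2.
\]
This proves (iii). Computing $\pi$ and running the simulations take polynomial time for fixed $\eps$, which completes the proof of Lemma~\ref{lma:round}.

\section{$(3+\eps)$-Approximation for Stochastic Advertiser Values}\label{sec:stoch}

We return to factorized, independent values and match Theorem~\ref{thm:hard}.

\begin{Theorem}\label{thm:main}
For every fixed $\eps>0$, there is a randomized $(3+\eps)$-approximate pre-selection algorithm for factorized valuations with independent, explicitly given value distributions. Its running time is $m^{O_\eps(\min\{s,\log m\})}$. With suitable payments, the resulting auction is truthful for every outcome of the algorithm's random choices.
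\end{Theorem}

\paragraph{Notation.} Let $\gamma_k=\E[w^\downarrow_k]$ and $\Gamma=(\gamma_1,\gamma_2,\dots)$. Then $\E[g_S(W)]=g_S(\Gamma)$ for every fixed $S$. We assume $\gamma_1>0$, since otherwise all welfare is zero. Let $\Top_k(X)$ be the sum of the $k$ largest entries of $X$, and write $T_k=\Top_k(W)$, $t_k=\E[T_k]$ and $u_{\max}=\max_ju_j$.

Summation by parts gives $g_S(X)=\sum_{k\le m}(z_k(S)-z_{k+1}(S))\Top_k(X)$, and $z_1(S)\le u_{\max}$. Hence, for nonnegative vectors $X,X'$ and $\alpha,\beta\ge0$,
\begin{equation}\label{eq:compare}
\Top_k(X)\le\alpha\Top_k(X')+\beta\ \text{ for all }k\le m\quad\Longrightarrow\quad h(X)\le\alpha h(X')+\beta u_{\max}.
\end{equation}
For a non-increasing $X$, let $X^{[K]}$ be obtained by halving all entries after the first $K$. Thus
\begin{equation}\label{eq:half}
2\Top_k(X^{[K]})=\Top_k(X)+\Top_{\min\{k,K\}}(X).
\end{equation}

The proof needs two lemmas. The first bounds the benchmark by a quantity that Theorem~\ref{thm:types} can attain.

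\begin{Lemma}\label{lma:bench}
For every integer $K\ge1$,
\[
\E[h(W)]\le\Big(2+\frac{10}{\sqrt K}\Big)h(\Gamma^{[K]})+\gamma_1u_{\max}\le\Big(3+\frac{10}{\sqrt K}\Big)h(\Gamma^{[K]}).
\]
\end{Lemma}

The second reduces the number of types. Its proof is in Appendix~\ref{app:omitted}.

\begin{Lemma}\label{lma:compress}
For fixed $\eps\in(0,1/2)$, one can compute in polynomial time a non-increasing vector $\widetilde\Gamma=(\tilde\gamma_1,\dots,\tilde\gamma_m)$ with $O_\eps(\min\{s,\log m\})$ distinct entries, such that $0\le\tilde\gamma_k\le\gamma_k$ and $\Top_k(\widetilde\Gamma)\ge(1-2\eps)t_k$ for all $k\le m$.
\end{Lemma}

\subsection{Proof of Lemma~\ref{lma:bench} via Level Sets}

Let $N(\tau)=|\{i:w_i>\tau\}|$. This is a sum of independent Bernoulli variables, and
\[
T_k=\int_0^\infty\min\{k,N(\tau)\}\,d\tau.
\]
Primes denote the same quantities for independent copies $W'$ and $W''$ of $W$. The first claim charges the large deviations of all top-$k$ sums to a single advertiser.

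\begin{Claim}\label{clm:rare}
The variable $R=\max_k(T_k-2t_k)^+$ satisfies $\E[R]\le\gamma_1$.
\end{Claim}

\begin{proof}
For every $k$ and $\tau$,
\[
\min\{k,N\}-\min\{k,N'\}-\min\{k,N''\}\le\min\{k,N\}-\min\{k,N'+N''\}\le(N-N'-N'')^+.
\]
Jensen's inequality therefore gives
\[
\E[R]\le\E\big[\max_k(T_k-T'_k-T''_k)^+\big]\le\int_0^\infty\E\big[(N-N'-N'')^+\big]\,d\tau.
\]
Fix $\tau$, and let $p_i=\pr[w_i>\tau]$. Every integer $x$ satisfies $x^+\le2^{x-1}$, so
\begin{align*}
\E\big[(N-N'-N'')^+\big]&\le\tfrac12\,\E\big[2^{N-N'-N''}\one[N\ge1]\big]\\
&=\tfrac12\Big(\prod_i(1+p_i)-\prod_i(1-p_i)\Big)\prod_i(1-p_i/2)^2\\
&\le\tfrac12\big(1-\pr[N=0]^2\big)\ \le\ \pr[N\ge1].
\end{align*}
The last line uses $(1+p)(1-p/2)^2\le1$ and $(1-p/2)^2\ge1-p$ for $p\in[0,1]$. Finally, $\int_0^\infty\pr[N(\tau)\ge1]\,d\tau=\gamma_1$.
\end{proof}

The second claim shows that the later order statistics are nearly deterministic.

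\begin{Claim}\label{clm:bulk}
The variable $\xi=\sum_{j>K}(w^\downarrow_j-\gamma_j)^+/t_j$ satisfies $\E[\xi]\le5/\sqrt K$.
\end{Claim}

\begin{proof}
Consider a block of indices $J<j\le2J$. By Jensen's inequality,
\[
\sum_{J<j\le2J}\E\big[(w^\downarrow_j-\gamma_j)^+\big]\le\sum_{J<j\le2J}\E\big[(w^\downarrow_j-w'^\downarrow_j)^+\big]=\int_0^\infty\E\big|\{j\in(J,2J]:N'<j\le N\}\big|\,d\tau.
\]
Fix $\tau$, and let $X=\min\{N,2J\}$ and $\nu=\E[\min\{N,J\}]$. The count inside the integral is at most $(X-X')^+\one[N>J]$.

Let $X_{-i}$ be the value of $X$ when the $i$-th Bernoulli variable is set to zero. Then $\sum_i(X-X_{-i})^2=N\cdot\one[N\le2J]\le X$. The Efron--Stein inequality \cite[Theorem~3.1]{BLM13}, in the form $\Var[X]\le\sum_i\E[(X-X_{-i})^2]$, gives
\[
\E\big[((X-X')^+)^2\big]=\Var[X]\le\E[X]\le2\nu.
\]
Also $\pr[N>J]\le\nu/J$. By the Cauchy--Schwarz inequality, the integrand is at most $\sqrt{2/J}\cdot\nu$, so the integral is at most $\sqrt{2/J}\cdot t_J$.

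Since $t_j\ge t_J$ in the block, the block contributes at most $\sqrt{2/J}$ to $\E[\xi]$. The sum of these bounds over $J=K,2K,4K,\dots$ is $(2+2\sqrt2)/\sqrt K<5/\sqrt K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:bench}]
For $k\le K$ we have $T_k\le2t_k+R$. For $k>K$,
\[
T_k=T_K+\sum_{K<j\le k}w^\downarrow_j\le(2t_K+R)+(t_k-t_K)+\xi t_k.
\]
By \eqref{eq:half}, both cases give $T_k\le(2+2\xi)\Top_k(\Gamma^{[K]})+R$. So \eqref{eq:compare} yields
\[
h(W)\le(2+2\xi)\,h(\Gamma^{[K]})+R\,u_{\max}.
\]
Taking expectations and using the two claims proves the first inequality. Displaying only a slot of maximum weight shows that $h(\Gamma^{[K]})\ge\gamma_1u_{\max}$, which proves the second.
\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eps<1/2$. Let $K=\lceil\eps^{-2}\rceil$, and compute $\widetilde\Gamma$ from Lemma~\ref{lma:compress}. Run the algorithm of Theorem~\ref{thm:types} on $m$ advertisers with values $v_{k,j}=\tilde\gamma_ku_j$, and pre-select the set $S=S(M)$. The number of types is at most $m$ and is $O_\eps(\min\{s,\log m\})$, which gives the running time.

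\medskip\noindent\textbf{Approximation ratio.} Let $M^*$ be the sorted matching on a set of slots attaining $h(\widetilde\Gamma^{[K]})$, and let $P$ consist of its pairs that involve the first $K$ advertisers. Theorem~\ref{thm:types} gives $\E[\sw(M)]\ge(1-\eps)h(\widetilde\Gamma^{[K]})$. Lemma~\ref{lma:compress}, together with \eqref{eq:compare} and \eqref{eq:half}, gives $h(\widetilde\Gamma^{[K]})\ge(1-2\eps)h(\Gamma^{[K]})$. The sorted matching is optimal for a fixed set, so $g_S(\Gamma)\ge g_S(\widetilde\Gamma)\ge\sw(M)$. Since $S$ is independent of $W$, Lemma~\ref{lma:bench} now yields
\[
\E[g_S(W)]=\E[g_S(\Gamma)]\ge\frac{(1-\eps)(1-2\eps)}{3+10\eps}\,\E[h(W)].
\]
Rescaling $\eps$ gives the ratio $3+\eps$.

\medskip\noindent\textbf{Truthfulness.} The numbers $z_k(S)$ do not depend on the bids. With a fixed tie-breaking order, an advertiser who raises her bid can only move to a position with a larger or equal $z_k(S)$. Myerson's payments \cite{Mye81} therefore make the auction truthful for each $S$.
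\end{proof}

\paragraph{Remark: polynomial time for unrestricted $s$.} Let $U=\max_{|S|\le K}g_S(\Gamma)$, which enumeration finds in time $m^{O(K)}$. We have $\gamma_1u_{\max}\le U$. Removing slots never lowers the remaining discounts, so $2h(\Gamma^{[K]})\le h(\Gamma)+U$. Lemma~\ref{lma:bench} then gives
\[
\E[h(W)]\le\big(1+5/\sqrt K\big)\big(h(\Gamma)+U\big)+U.
\]
Run any $\alpha$-approximation for known values on $\Gamma$, and keep the better of its set and the set attaining $U$. For a large constant $K$, this pre-selection has ratio $\alpha+2+\eps$. The polynomial-time $18$-approximation of \cite[Theorem~2.1]{AWZ26} thus gives $20+\eps$.

\appendix

\section{Omitted Proofs in Sections~\ref{sec:types} and~\ref{sec:stoch}}\label{app:omitted}

\subsection{Proof of Claim~\ref{clm:cov}}

\begin{proof}
Let $\sigma$ and $\sigma'$ be independent samples of the bits. Let $\sigma''$ agree with $\sigma$ on the bits that the first tree reads on input $\sigma$, and with $\sigma'$ elsewhere. Given the path taken by the first tree, the unread bits keep their product distribution. So $\sigma''$ has the same law as $\sigma$, and $X(\sigma'')=X(\sigma)$. Therefore
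\[
\Cov[X,X']=\E\big[X(\sigma)\big(X'(\sigma'')-X'(\sigma')\big)\big]\le\pr[X'(\sigma'')\ne X'(\sigma')].
\]
The last event requires a bit $a$ with $\sigma_a\ne\sigma'_a$ that the first tree reads on $\sigma$ and the second tree reads on $\sigma'$. Whether a tree reads $a$ does not depend on the value of that bit. These three conditions are thus independent, and hold together with probability $2q_a(1-q_a)p_ap'_a$. A union bound over $a$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lma:compress}}

\begin{proof}
Let $a_1<\dots<a_s$ be the possible values, let $a_0=0$, and let $N_\ell=|\{i:w_i\ge a_\ell\}|$. Then
\begin{equation}\label{eq:layers}
\gamma_k=\sum_{\ell=1}^s(a_\ell-a_{\ell-1})\,\pr[N_\ell\ge k].
\end{equation}
Each $N_\ell$ is a sum of independent Bernoulli variables, so dynamic programming computes these probabilities exactly in polynomial time. We give two constructions, and use the one with fewer distinct entries.

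\medskip\noindent\textbf{Logarithmically many entries.} Replace each $\gamma_k<\eps\gamma_1/m$ by zero. Round every other entry down to the form $\gamma_1(1+\eps)^{-e}$ with $e$ an integer. This leaves $O_\eps(\log m)$ distinct entries. For $k\le m$, the $k$-th prefix sum is at least $(1-\eps)t_k-\eps\gamma_1\ge(1-2\eps)t_k$.

\medskip\noindent\textbf{$O_\eps(s)$ entries.} We round each term of \eqref{eq:layers} separately. Fix $N=N_\ell$ with $\lambda=\E[N]>0$, and let $p_k=\pr[N\ge k]$. Round each $p_k$ down to a multiple of $\zeta=\eps^2p_1/8$. The rounded sequence is non-increasing and changes value at most $8/\eps^2$ times.

Let $J=\lceil(\lambda+1)/\eps\rceil\le2(\lambda+1)/\eps$. Since $(N-J)^+\le N^2/(4J)$ and $\E[N^2]\le\lambda(\lambda+1)$, we have
\[
\sum_{k>J}p_k\le\frac{\eps\lambda}{4},\qquad\text{and hence}\qquad\sum_{k\le J}p_k\ge\frac{3\lambda}{4}.
\]
Moreover $p_1\le\min\{1,\lambda\}\le2\lambda/(\lambda+1)$, so $J\zeta\le\eps\lambda/2$.

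For $k\le J$, the $k$-th prefix sum is at least $\frac kJ\cdot\frac{3\lambda}{4}$ by monotonicity, and rounding lowers it by at most $k\zeta\le\frac kJ\cdot\frac{\eps\lambda}{2}$. For $k>J$, the prefix sum is at least $3\lambda/4$, and rounding lowers it by at most $\eps\lambda/2+\eps\lambda/4$. So every prefix sum keeps a $1-\eps$ fraction of its value. Substituting the rounded sequences into \eqref{eq:layers} gives a vector with the required properties and at most $8s/\eps^2+1$ distinct entries.
\end{proof}

\end{document}
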